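\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of internal null controllability for the\\ one-dimensional heat equation with\\ dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Ait Ben Hassi, Jakhoukh, Maniar and Zouhair. It states that the heat equation on a bounded interval, with dynamic boundary conditions, a uniformly positive Lipschitz diffusion coefficient $d(x)$ and bounded time-dependent potentials, is null controllable in any time from any nonempty open set. The proof rests on a Carleman estimate containing no derivatives, obtained from one identity by completing squares. It needs no decomposition of the boundary operator, no weighted second-order estimate and no cut-off argument. It also gives a bound on the cost of the control.
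\end{abstract}

\section{Introduction}\label{sec1}

The heat equation describes the temperature in a conducting body. Its null controllability problem asks whether a source confined to a small part of the body can bring the whole temperature to zero at a prescribed time. For static boundary conditions and bounded potentials, a positive answer is given by the global Carleman estimates of Fursikov and Imanuvilov \cite{FI}.

When the boundary can store heat, the boundary condition contains a time derivative and is called dynamic. Maniar, Meyries and Schnaubelt \cite{MMS} proved null controllability for such conditions in several dimensions, provided that heat also diffuses along the boundary. Surface diffusion serves there to absorb a tangential gradient term, which is absent in dimension one; see the survey \cite[Remark 1]{CM}.

On an interval, Cornilleau and Guerrero \cite{CG} had already obtained a Carleman estimate with a time derivative in the boundary condition, for the boundary control of an advection--diffusion equation. Stochastic equations with mixed Dirichlet--dynamic conditions are treated in \cite{BBEM} by combining two weighted identities. The closest work is that of Ait Ben Hassi, Jakhoukh, Maniar and Zouhair \cite{AJMZ}, who adapted the method of \cite{MMS} to prove Theorem~\ref{thm:main} below. More recently, Zhu \cite{Zhu} treated bounded space-time potentials and measurable control sets without Carleman estimates, for Dirichlet conditions and constant diffusion. That proof combines a comparison principle for determinants, estimates on moving subspaces and a telescoping series.

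We study the same system as \cite{AJMZ}:
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t y-\partial_x(d(x)\partial_x y)+a(t,x)y=1_\omega v &&\text{in } Q_T=(0,T)\times(0,1),\\
&\partial_t y(t,j)+(-1)^{j+1}d(j)\partial_x y(t,j)+b_j(t)y(t,j)=0 &&\text{on }(0,T),\ j=0,1,\\
&(y,y(\cdot,0),y(\cdot,1))_{|t=0}=(y_0,\beta_0,\beta_1).
\end{aligned}
\right.
\end{equation}
All functions are real-valued, and we assume throughout that
\begin{equation}\label{hyp}
d\in W^{1,\infty}(0,1),\qquad d\ge M>0,\qquad a\in L^\infty(Q_T),\qquad b_0,b_1\in L^\infty(0,T).
\end{equation}
Our aim is a simpler proof of its null controllability under these same assumptions.

\section{Results}\label{sec2}

Let $\LL^2=L^2(0,1)\times\R^2$, with the product scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put
\[
\omega_T=(0,T)\times\omega,\qquad m=\max\{\|a\|_\infty,\|b_0\|_\infty,\|b_1\|_\infty\}.
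\]
The letter $C$ denotes positive constants that depend only on $d$ and $\omega$. The following statement is \cite[Theorem 1]{AJMZ}, together with a bound on the control.

\begin{theorem}\label{thm:main}
Assume \eqref{hyp}. Let $T>0$ and let $\omega\Subset(0,1)$ be nonempty and open. Every $\mathbf Y_0=(y_0,\beta_0,\beta_1)\in\LL^2$ admits a control $v\in L^2(\omega_T)$ for which the mild solution of \eqref{sys} satisfies
\[
(y(T,\cdot),y(T,0),y(T,1))=0.
\]
One can take $\|v\|_{L^2(\omega_T)}\le K\|\mathbf Y_0\|$, where
\begin{equation}\label{cost}
K=\exp\big(C(1+T^{-1}+m^{2/3})+mT\big).
\end{equation}
\end{theorem}

As usual, we work with the solutions $\Phi=(\varphi,\varphi(\cdot,0),\varphi(\cdot,1))$ of the adjoint system
\begin{equation}\label{adj}
\left\{
\begin{aligned}
&\partial_t\varphi+\partial_x(d\,\partial_x\varphi)=a\varphi &&\text{in }Q_T,\\
&\partial_t\varphi(t,j)+(-1)^{j}d(j)\partial_x\varphi(t,j)=b_j(t)\varphi(t,j) &&\text{on }(0,T),\ j=0,1,\\
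&\Phi(T)=\Phi_T,
\end{aligned}
\right.
\end{equation}
and prove the observability inequality
\begin{equation}\label{obs}
\|\Phi(0)\|\le K\|\varphi\|_{L^2(\omega_T)}.
\end{equation}

The proof in \cite{AJMZ} splits both the interior and the boundary operator, computes thirteen cross products, and estimates the eighteen resulting terms with two large parameters. This leaves a local integral of the gradient, which is removed by a weighted second-order estimate and a cut-off argument. Our proof is also of Carleman type, but three observations remove most of these stages.
\begin{enumerate}
\item The dynamic condition need not be treated as a second evolution equation. We only substitute it into the boundary term of the interior identity. That term becomes a quadratic form in two real variables, positive definite at each time.
\item The zero-order term of the multiplier can be chosen so that the gradient has a positive coefficient on the whole interval, \emph{including} $\omega$. No local gradient term appears, so the stages that remove it are unnecessary.
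\item Apart from two endpoint signs, the spatial weight has to satisfy a single scalar inequality, which we solve explicitly in advance. One large parameter remains, and all errors obey the same bound.
\end{enumerate}

The conjugation by a weight singular in time, the splitting of the interior operator and the use of exponentials to obtain convexity come from the classical method \cite{FI}. Pointwise weighted identities with a free zero-order coefficient are also well known; see \cite{FLZ}. A one-dimensional weight with a fixed spatial profile appears in \cite{CG}. The form of \eqref{cost} is the one found in \cite{FZ} for Dirichlet conditions. Our contribution is the particular choice of multiplier and weight, and the resulting short argument. No controllability result or Carleman estimate from the literature is used.

Section~\ref{sec3} collects the standard facts on solutions. The main argument is in Section~\ref{sec4}, and Theorem~\ref{thm:main} is deduced in Section~\ref{sec5}.

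\section{Well-posedness of the system}\label{sec3}

For $n=1,2$ let $\HH^n=\{(u,u(0),u(1)):u\in H^n(0,1)\}$, and let
\[
\E_1=H^1(0,T;\LL^2)\cap L^2(0,T;\HH^2).
\]
Define $A$ on $\HH^2$ and $B(t)$ on $\LL^2$ by
\begin{align*}
A(u,u(0),u(1))&=\big((du')',\ d(0)u'(0),\ -d(1)u'(1)\big),\\
B(t)(u,\alpha_0,\alpha_1)&=-\big(a(t,\cdot)u,\ b_0(t)\alpha_0,\ b_1(t)\alpha_1\big).
\end{align*}
For almost every $t$, the operator $B(t)$ is self-adjoint with norm at most $m$. Systems \eqref{sys} and \eqref{adj} read
\[
\mathbf Y'=(A+B(t))\mathbf Y+(1_\omega v,0,0),\qquad \Phi'=-(A+B(t))\Phi .
\]

The form $\int_0^1 d\,u'z'\,dx$ on $\HH^1$ is densely defined, closed, symmetric and nonnegative in $\LL^2$. Integration by parts shows that its self-adjoint operator extends $-A$. Conversely, for an element of the domain of that operator, testing with $z\in C_c^\infty(0,1)$ gives $du'\in H^1(0,1)$. Hence $u\in H^2(0,1)$, because $1/d$ is Lipschitz. Thus $-A$ is self-adjoint and nonnegative, with form domain $\HH^1$.

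We use two standard facts, valid for any such operator. First, for $\mathbf Y_0\in\LL^2$ and $G\in L^2(0,T;\LL^2)$, the equation
\[
\mathbf Y(t)=e^{tA}\mathbf Y_0+\int_0^te^{(t-\tau)A}\big(B(\tau)\mathbf Y(\tau)+G(\tau)\big)\,d\tau
\]
has a unique solution in $C([0,T];\LL^2)$, which depends continuously on the data (Picard iteration). This is the mild solution. Second, if $\mathbf Y_0\in\HH^1$, then $\mathbf Y\in\E_1$ and the differential equation holds almost everywhere ($L^2$ maximal regularity for self-adjoint operators, with right-hand side $B\mathbf Y+G$). Both facts apply to \eqref{adj} after reversing time.

\begin{proposition}\label{prop:basic}
Let $\Phi$ solve \eqref{adj} with $\Phi_T\in\HH^1$. Let $\mathbf Y$ be the mild solution of \eqref{sys} with $\mathbf Y_0\in\LL^2$ and $v\in L^2(\omega_T)$. Then
\begin{gather}
\|\Phi(0)\|\le e^{mT}\|\Phi(t)\|\qquad(0\le t\le T),\label{energy}\\
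\langle\mathbf Y(T),\Phi_T\rangle=\langle\mathbf Y_0,\Phi(0)\rangle+\int_{\omega_T}v\varphi\,dx\,dt.\label{dual}
\end{gather}
\end{proposition}

\begin{proof}
We have $\frac{d}{dt}\|\Phi\|^2=-2\langle(A+B)\Phi,\Phi\rangle\ge-2m\|\Phi\|^2$, which gives \eqref{energy}. If $\mathbf Y_0\in\HH^1$, the symmetry of $A+B$ gives $\frac{d}{dt}\langle\mathbf Y,\Phi\rangle=\int_\omega v\varphi\,dx$, and hence \eqref{dual}. The general case follows by density.
\end{proof}

\section{The Carleman estimate}\label{sec4}

The weight is built from the following function.

\begin{lem}\label{lem:h}
There is $h\in C^\infty([0,1])$, depending only on $d$ and $\omega$, such that $h(0)=1$, $h(1)=-1$ and
\[
g:=dh^2\,(4dh'+2d'h-1)\ge M\qquad\text{a.e. in }(0,1)\setminus\omega .
\]
\end{lem}

\begin{proof}
Choose $x_0<x_1$ with $[x_0,x_1]\subset\omega$, and put $\kappa=(1+\|d'\|_\infty)/(2M)$. Let $h$ be any smooth function equal to $e^{\kappa x}$ on $[0,x_0]$ and to $-e^{\kappa(1-x)}$ on $[x_1,1]$. Outside $\omega$ we have $|h|\ge1$ and $h'=\kappa|h|$. Therefore $4dh'+2d'h\ge(4M\kappa-2\|d'\|_\infty)|h|\ge2$ there.
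\end{proof}

For $s\ge1$, define
\[
\eta(x)=1+\|h\|_\infty-\int_0^xh(z)\,dz,\qquad
\theta(t)=s\Big(1+m^{2/3}+\frac1t+\frac1{T-t}\Big).
\]

\begin{remark}
We have $\eta\ge1$ and $\eta'=-h$. Each of the four terms in the last bracket is at most $\theta/s$, so
\begin{equation}\label{theta}
1\le\frac{\theta}{s},\qquad m\le\frac{\theta^2}{s},\qquad m^2\le\frac{\theta^3}{s},\qquad |\theta'|\le\frac{\theta^2}{s},\qquad|\theta''|\le\frac{4\theta^3}{s}.
\end{equation}
\end{remark}

\begin{lem}\label{lem:carleman}
There are $s\ge1$ and $C>0$, depending only on $d$ and $\omega$, such that every solution $\Phi\in\E_1$ of \eqref{adj} satisfies, with $\psi=e^{-\theta\eta}\varphi$,
\begin{equation}\label{carleman}
\int_{Q_T}\theta^3\psi^2\,dx\,dt+\sum_{j=0,1}\int_0^T\theta^3\psi(t,j)^2\,dt\le C\int_{\omega_T}\theta^3\psi^2\,dx\,dt .
\end{equation}
\end{lem}

\begin{proof}
We write $O(f)$ for a function whose absolute value is at most $Cf$ almost everywhere. The constants do not depend on $s$, which is fixed in Step 4.

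\medskip
\noindent\textbf{Step 1. Change of unknown.}
Put
\[
w=d\,\partial_x\psi,\qquad q=\theta^2dh^2+\theta'\eta,\qquad k=1-dh'\in W^{1,\infty}(0,1).
\]
From $\varphi=e^{\theta\eta}\psi$ we get
\begin{equation}\label{conj}
\begin{gathered}
e^{-\theta\eta}\partial_t\varphi=\partial_t\psi+\theta'\eta\psi,\qquad
e^{-\theta\eta}d\,\partial_x\varphi=w-\theta dh\psi,\\
e^{-\theta\eta}\partial_x(d\,\partial_x\varphi)=\partial_xw-2\theta hw+\theta^2dh^2\psi-\theta(dh)'\psi .
\end{gathered}
\end{equation}
Define
\[
P_1=\partial_t\psi-2\theta hw-\theta k\psi,\qquad P_2=\partial_xw+q\psi .
\]
The first equation of \eqref{adj} becomes $P_1+P_2=\big(a+\theta(dh)'-\theta k\big)\psi$. By \eqref{theta},
\begin{equation}\label{upper}
P_1P_2\le\tfrac14(P_1+P_2)^2\le\frac Cs\,\theta^3\psi^2 .
\end{equation}

\medskip
\noindent\textbf{Step 2. Computing the product.}
This step does not use the equation. Suppose first that $\varphi$ is any function in $C^1([0,T];H^2(0,1))$. The product rule gives
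\begin{align*}
\partial_t\psi\,P_2&=\partial_x(w\,\partial_t\psi)+\tfrac12\partial_t\big(q\psi^2-d(\partial_x\psi)^2\big)-\tfrac12(\partial_tq)\psi^2,\\
-2hw\,P_2&=-\partial_x\big(hw^2+hdq\psi^2\big)+h'w^2+\partial_x(hdq)\,\psi^2,\\
-k\psi\,P_2&=-\partial_x(k\psi w)+kd(\partial_x\psi)^2+k'\psi w-kq\psi^2 .
\end{align*}
The function $k$ was chosen so that
\[
h'w^2+kd(\partial_x\psi)^2=d(\partial_x\psi)^2\qquad\text{on all of }Q_T .
\]
Multiply the last two of the three identities by $\theta$, add the first, and integrate over $Q_T$. The total time derivative contributes nothing, since $\theta^ne^{-\theta}\to0$ at $t=0$ and $t=T$ for every $n$. Using $h(j)=(-1)^j$, we obtain
\begin{equation}\label{identity}
\int_{Q_T}P_1P_2\,dx\,dt=\int_{Q_T}I\,dx\,dt+\sum_{j=0,1}\int_0^T J(t,j)\,dt,
\end{equation}
where
\begin{align*}
I&=\theta d\big((\partial_x\psi)^2+k'\psi\,\partial_x\psi\big)+p\psi^2,\qquad
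p=\theta\,\partial_x(hdq)-\theta kq-\tfrac12\partial_tq,\\
J&=\theta w^2+\theta dq\psi^2-hw\,(\partial_t\psi-\theta k\psi).
\end{align*}

In terms of $\varphi$, both sides of \eqref{identity} are integrals of quadratic expressions with bounded coefficients. They involve only $\varphi,\partial_x\varphi,\partial_x^2\varphi,\partial_t\varphi$ in $Q_T$ and $\varphi,\partial_x\varphi,\partial_t\varphi$ at $x=0,1$, so they are continuous on $\E_1$. Reflection and mollification in time show that $C^1([0,T];\HH^2)$ is dense in $\E_1$. Hence \eqref{identity} holds for our solution.

\medskip
\noindent\textbf{Step 3. Pointwise lower bounds.}
Since $(d^2h^3)'-kdh^2=g$, inserting the definition of $q$ and using \eqref{theta} gives
\[
p=\theta^3g+\theta\theta'\big((hd\eta)'-k\eta-dh^2\big)-\tfrac12\theta''\eta=\theta^3g+O(\theta^3/s).
\]
Completing the square in $\partial_x\psi$, we find
\begin{equation}\label{interior}
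I\ge\Big(p-\tfrac14\theta d\,(k')^2\Big)\psi^2\ge\Big(g-\frac Cs\Big)\theta^3\psi^2 .
\end{equation}

At $x=j$ we have $h^2=1$, and the boundary condition is $\partial_t\varphi=-hd\,\partial_x\varphi+b_j\varphi$. By \eqref{conj} and \eqref{theta}, it says that
\[
\partial_t\psi-\theta k\psi=-hw+r_j\psi,\qquad r_j=b_j-\theta'\eta+\theta(d-k)=O(\theta^2/s).
\]
Substitute this into $J$ and complete the square in $w$:
\begin{equation}\label{boundary}
J=(\theta+1)w^2-hr_jw\psi+\theta dq\psi^2
\ge\Big(\theta dq-\frac{r_j^2}{4\theta}\Big)\psi^2
\ge\Big(M^2-\frac Cs\Big)\theta^3\psi^2 .
\end{equation}
The last step uses $\theta dq=\theta^3d^2+\theta\theta'd\eta$ at $x=j$.

\medskip
\noindent\textbf{Step 4. Choice of the parameter.}
Inserting \eqref{upper}, \eqref{interior} and \eqref{boundary} into \eqref{identity} yields
\[
\int_{Q_T}\Big(g-\frac Cs\Big)\theta^3\psi^2\,dx\,dt+\Big(M^2-\frac Cs\Big)\sum_{j=0,1}\int_0^T\theta^3\psi(t,j)^2\,dt\le0 .
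\]
Let $c=\frac12\min\{M,M^2\}$, and fix $s\ge1$ with $C/s\le c$. Then $M^2-C/s\ge c$. By Lemma~\ref{lem:h},
\[
g-\frac Cs\ge c-(\|g\|_\infty+2c)\,1_\omega\qquad\text{a.e. in }(0,1).
\]
This proves \eqref{carleman}.
\end{proof}

\section{Internal null controllability}\label{sec5}

It remains to remove the weights and to apply the classical duality argument \cite{DR}.

\begin{proposition}\label{prop:obs}
For every $\Phi_T\in\HH^1$, the solution of \eqref{adj} satisfies \eqref{obs} with $K$ of the form \eqref{cost}.
\end{proposition}

\begin{proof}
The solution belongs to $\E_1$, so Lemma~\ref{lem:carleman} applies. On $Q_T$ we have $\theta^3e^{-2\theta\eta}\le\theta^3e^{-2\theta}\le1$. Put $R=1+T^{-1}+m^{2/3}$. For $T/4\le t\le3T/4$ we have $1\le\theta\le8sR$, and hence $\theta^3e^{-2\theta\eta}\ge e^{-CR}$ for all $x\in[0,1]$. By \eqref{energy} and \eqref{carleman},
\[
\|\Phi(0)\|^2\le\frac{2e^{2mT}}{T}\int_{T/4}^{3T/4}\|\Phi(t)\|^2\,dt\le\frac CT\,e^{2mT+CR}\int_{\omega_T}\varphi^2\,dx\,dt .
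\]
Since $C/T\le e^{CR}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\Phi_T$ ranges over $\HH^1$, the restrictions $\varphi|_{\omega_T}$ form a linear subspace of $L^2(\omega_T)$. By Proposition~\ref{prop:obs}, the linear form
\[
\varphi|_{\omega_T}\longmapsto-\langle\mathbf Y_0,\Phi(0)\rangle
\]
is well defined on this subspace and has norm at most $K\|\mathbf Y_0\|$. Extend it by continuity to the closure. The Riesz theorem then gives $v\in L^2(\omega_T)$ with $\|v\|_{L^2(\omega_T)}\le K\|\mathbf Y_0\|$ and
\[
\int_{\omega_T}v\varphi\,dx\,dt=-\langle\mathbf Y_0,\Phi(0)\rangle\qquad\text{for all }\Phi_T\in\HH^1 .
\]
By \eqref{dual}, the final state $\mathbf Y(T)$ produced by this control is orthogonal to $\HH^1$. As $\HH^1$ is dense in $\LL^2$, we conclude that $\mathbf Y(T)=0$.
\end{proof}

\section{Conclusion and perspectives}

Under the assumptions of \cite{AJMZ}, the null controllability of \eqref{sys} follows from the identity \eqref{identity} and the three pointwise inequalities \eqref{upper}, \eqref{interior} and \eqref{boundary}. The dynamic condition enters the Carleman estimate only through the last of these. Lemma~\ref{lem:carleman} says less than the Carleman estimate of \cite{AJMZ}, which also allows source terms and bounds derivatives, but Theorem~\ref{thm:main} needs neither.

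The treatment of the boundary is specific to dimension one. In higher dimensions the analogue of $J$ contains the tangential gradient with an unfavourable sign. The present argument therefore does not address the multidimensional problem without surface diffusion, raised in \cite[Open problem 4.1]{CM}.

\end{document}
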